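# Identified but Amplified? The Minimax Cost of the Logging Policy in Two-Tower Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logging policy can amplify the bias of a misspecified two-tower click model. We determine how much amplification is unavoidable when the misspecification is an omitted relevance term with conditional mean zero and $(m+1)$-th absolute moment at most $\varepsilon^{m+1}$. Each of $n$ queries has $K$ conditionally i.i.d. candidates, all shown in one ranking a fixed number $m$ of times, and both towers are bounded. For $n$ above a threshold polynomial in $K$, $1/\varepsilon$ and the metric entropy of the towers, the minimax ranking regret over all policies and position biases has order
$$\min\Big\{1,\ \varepsilon^{m+1}\max\big\{1,\sqrt{K/\ln n}\big\}\Big\}.$$
Under uniformly random logging it has order $\varepsilon^{m+1}$. For small $\varepsilon$, closing this gap takes exponentially many queries in $K$. The lower bound needs only linear towers, and for $K>m$ it holds even when the omitted term is Gaussian with known variance.

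## 1 Introduction

An additive two-tower model explains a click by the sum of a position logit and a relevance logit, and ranks by the latter alone [1]. Its training data comes from an earlier ranker, so position and relevance are correlated. Zhang et al. [2] and Luo et al. [3] attribute the resulting errors to confounding. Oosterhuis [4] and Chen et al. [5] show that the towers may also fail to be identifiable.

Hager, Zoeter and de Rijke [6] separate these explanations. They show that feature overlap between positions identifies a continuous model, and that the policy then has no effect on the population fit of a well-specified model. Under misspecification, the policy can amplify the bias. They recommend monitoring residuals and propose sample weights, which do not help when each query has a single ranking. Their amplification lemma is qualitative. It leaves open how large the effect can be, and whether a better estimator could remove it.

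Other remedies use past A/B tests as instruments [7] or restrict the ranking errors [8]. Fris and Hager [9], whose text we could not consult, address the diagnosis of identifiability. We know of no earlier minimax bound on the amplification.

We prove the following worst-case regrets in the model of Section 2. The first two rows assume the sample size of Theorem 1.

| Logging policy | Estimator | Regret |
|---|---|---|
| Uniformly random | Best possible | $\Theta(\varepsilon^{m+1})$ |
| Arbitrary | Best possible | $\Theta(\min\{1,\varepsilon^{m+1}\max\{1,\sqrt{K/\ln n}\}\})$ |
| Arbitrary | Cross-entropy, linear tower, $n=\infty$ | $\Omega(\min\{1,\varepsilon\sqrt K\})$ |

Standard training can therefore be improved, but no loss or weighting scheme can go below the second row. The main construction is a policy that rotates a few documents among their positions and thereby imitates a change in their relevance *exactly*, including all dependence between clicks.

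Several of our tools are classical. We use Le Cam's two-point method, the pairing of moment matching with polynomial estimators [10], and estimation by antisymmetric tests [11]. The second-order effect of small mean-zero noise is familiar from measurement error [12]. Averaging over a group to cancel sorting within it appears in [13], and the mechanism in Section 5 is bias amplification in the sense of Pearl [14].

## 2 Two-Tower Models with an Omitted Variable

### 2.1 Click model

Fix an integer $m\ge1$ and a bound $B\ge1$. Throughout, $c,C>0$ denote constants that depend only on $m$ and $B$ and may change between occurrences. Let $K\ge2$, $n\ge2$ and $0<\varepsilon\le1$.

A query $q$ has candidates with features $x=(x_1,\dots,x_K)$ and omitted relevance terms $u=(u_1,\dots,u_K)$. Candidate $i$ is placed at position $k_i$, and this list is shown $m$ times. Given $(q,x,u,k)$, all clicks are independent, and candidate $i$ is clicked with probability
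$$\sigma\big(\theta_{k_i}+r(x_i)+u_i\big).$$
Here $\sigma$ is the sigmoid, $\theta\in[-B,B]^K$, and $r$ belongs to a known class $\mathcal R$ of functions bounded by $B$. An *instance* consists of $\theta$, $r$ and a law of $(q,x,u,k)$ satisfying three conditions.

- **(A1)** Given $q$, the features $x_1,\dots,x_K$ are i.i.d.
- **(A2)** For each $i$, $\mathbb E[u_i\mid x]=0$ and $\mathbb E[|u_i|^{m+1}\mid x]\le\varepsilon^{m+1}$.
- **(A3)** The ranking $k$ is a permutation. It may depend in any way on $(q,x,u)$ and on random numbers drawn once per query.

The deterministic policies simulated in [6] also draw their noise once and then keep the ranking fixed. We say that logging is *uniform* if $k$ is uniformly distributed and independent of $(q,x,u)$.

The learner observes $n$ independent copies of $(x,k,N)$, where $N_i\in\{0,\dots,m\}$ counts the clicks on candidate $i$. The individual clicks carry no further information.

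We evaluate a tower $\hat r$ on two candidates of a fresh query, breaking ties by a fair coin:
$$\begin{aligned}
\operatorname{Reg}(\hat r)&=\mathbb E\big[|r(x_1)-r(x_2)|\,\mathbf 1\{\hat r\text{ and }r\text{ order }x_1,x_2\text{ differently}\}\big],\\
\operatorname{Err}(\hat r)&=\mathbb E\big|(r-\hat r)(x_1)-(r-\hat r)(x_2)\big|.
\end{aligned}$$
Both losses ignore additive constants, and $\operatorname{Reg}\le\operatorname{Err}$. We prove lower bounds for the first and upper bounds for the second.

### 2.2 The minimax rate

Let $\mathcal H$ be a finite set of two-tower models, with both towers bounded by $B$, such that every admissible function $\theta_k+r(x)$ is uniformly within $\varepsilon^{m+1}$ of a member. Put
$$H=1+\ln|\mathcal H|,\qquad n_0=H^2\varepsilon^{-8(m+1)},$$
$$\rho=\min\Big\{1,\ \varepsilon^{m+1}\max\big\{1,\sqrt{K/\ln n}\big\}\Big\}.$$
For linear towers in one feature $x\in[0,1]$, a grid gives $H\le CK\ln(2/\varepsilon)$.

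**Theorem 1 (Minimax amplification).** *Suppose that $\mathcal R$ contains the towers $wx$, $|w|\le1$, of a feature $x\in[0,1]$, and that $n\ge n_0$. For either loss,*
$$c\rho\ \le\ \inf_{\hat r}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Loss}(\hat r)\ \le\ C\rho.$$
*If the supremum is restricted to uniform logging, the same bounds hold with $\varepsilon^{m+1}$ in place of $\rho$.*

The theorem follows from Theorems 5 and 8. In particular, if $\Gamma\varepsilon^{m+1}<c$, then guaranteeing regret $\Gamma\varepsilon^{m+1}$ under all policies requires $n\ge\exp(cK/\Gamma^2)$.

## 3 Amplification by the Logging Policy

In this section, the features are i.i.d. uniform on $[0,1]$ and $r(x)=wx$. Every position will have feature support $[0,1]$, so the overlap condition of [6] holds for every pair of positions.

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [15] states that the empirical distribution function of $K$ i.i.d. observations satisfies $P(\sup|F_K-F|>v)\le2e^{-2Kv^2}$. Set
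$$v=\sqrt{\frac{\ln(2n^2)}{2K}},\qquad \lambda=\min\Big\{1,\ v+\frac{2m}{K}\Big\}.$$
Since $\lambda\le C\min\{1,\sqrt{\ln n/K}\}$, we have
$$\min\{1,\varepsilon^{m+1}/\lambda\}\ge c\rho.\tag{1}$$
Call a list *typical* if its increasing order statistics satisfy $|x_{(i)}-i/K|\le v$ for all $i$. By DKW and a union bound, all $n$ lists are typical with probability at least $1-1/n$.

**Lemma 2 (Two opposite rankings).** *Suppose that two instances with slopes $w=\pm b$ give $(k,N)$ the same conditional law for every typical $x$. Then every estimator has expected regret at least $b/12$ on one of them.*

*Proof.* The instances order every pair oppositely. Hence the two regrets of any tower sum to $b\,\mathbb E|x_1-x_2|=b/3$. The two laws of the log coincide on the event that all lists are typical, which has probability at least $1/2$. The expected regrets therefore sum to at least $b/6$. ∎

### 3.1 Amplification through confounding

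We first consider the linear relevance model with Gaussian noise used in the simulations of [6]. Choose $s$ so that $u_i\sim\mathcal N(0,s^2)$ has $\mathbb E|u_i|^{m+1}=\varepsilon^{m+1}$. Then $c\varepsilon\le s\le\varepsilon$.

Let $g=1/(2m+1)$. Consider a row of $\ell$ documents, where $m+1\le\ell\le2m+1$. Under *rotation* $z\in\{0,\dots,\ell-1\}$, document $i$ occupies column $(i+z)\bmod\ell$. Its click logit is $h_{i,z}+u_i$, where
$$h_{i,z}=h_i-g\cdot\big((i+z)\bmod\ell\big),\qquad h_i\in[-1,1].$$

**Lemma 3 (Rotations imitate relevance shifts).** *There is a constant $c_0>0$ with the following property. Let the $u_i$ be i.i.d. $\mathcal N(0,s^2)$, and let $|\delta_i|\le c_0s^{m+1}$ for all $i$. Then there is a randomized rule for choosing $z$ from $u$ such that $(z,N_1,\dots,N_\ell)$ has the same law in these two experiments:*

1. *$z$ is chosen by the rule, and the logits are $h_{i,z}+u_i$;*
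2. *$z$ is uniform and independent of $u$, and the logits are $h_{i,z}+\delta_i+u_i$.*

*The rule depends measurably on $(h,\delta)$.*

Appendix A gives the proof. For $m=1$, the idea is to place documents with large $|u_i|$ where the sigmoid's curvature is most favorable. The proof also cancels every other trace of this choice in the click distribution.

**Theorem 4 (Knowing the noise law does not help).** *Let $K\ge m+1$. There are two instances with linear relevance and i.i.d. $\mathcal N(0,s^2)$ noise independent of $x$ such that every estimator has expected regret at least $c\rho$ on one of them. The instances share the propensities $P(k\mid x)$ and the ordering of positions by bias. Each produces a log within total variation distance $1/n$ of the log of an instance whose policy ignores $u$.*

*Proof.* Sort the candidates by increasing $x$. Split them into consecutive rows of fixed sizes between $m+1$ and $2m+1$. Let $t_j$ be the largest sorted index in row $j$, divided by $K$. On a typical list, every document $i$ in row $j$ has $|x_i-t_j|\le\lambda$.

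Put $b=\min\{g/4,\ c_0s^{m+1}/\lambda\}$. For $w\in\{-b,0,b\}$, give the position in row $j$ and column $l$ the bias
$$\theta_{j,l}=(g/2-w)t_j-gl.$$
These biases lie in $[-1,1]$. Their order does not depend on $w$, because $g/4\le g/2-w\le3g/4$. The logits in row $j$ have the form required by Lemma 3, with
$$h_i=gt_j/2+w(x_i-t_j).$$

On a typical list, the policy applies Lemma 3 independently in each row, with $\delta_i=-w(x_i-t_j)$. On other lists, and always when $w=0$, it rotates each row uniformly at random.

Given a typical $x$, the rows are independent. Row $j$ has the law generated by a uniform rotation and the logits $gt_j/2-gl+u_i$, which do not involve $w$. Lemma 2 and (1) give the regret bound. The comparison with $w=0$ gives the total variation bound. Finally, the rotations are independent and uniform given any $x$, so the propensities agree. ∎

Thus *any test for confounding, including any residual diagnostic, rejects on these instances with probability at most $1/n$ above its false alarm rate.*

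### 3.2 Amplification without confounding

If the noise law is unknown, the same rate arises from a policy that never sees $u$. Each overlap between two blocks of positions leaves an ambiguity of order $\varepsilon^{m+1}$, and these ambiguities add up along the list.

**Theorem 5 (Knowing the policy does not help).** *For every $K\ge2$, there are two instances with linear relevance and $|u_i|\le1$ such that every estimator has expected regret at least $c\rho$ on one of them. They share one deterministic policy that depends only on $x$, and they order the positions by bias in the same way. Under uniform logging, the lower bound $c\varepsilon^{m+1}$ holds.*

*Proof.* The policy puts the $i$-th smallest feature at the position labeled $i$. Assign that position to block $j(i)=\lfloor i/(2\lambda K)\rfloor$. For integers $j$ and $|w|\le1/8$, define
$$\tau_j=2\lambda j,\qquad e_j=\tfrac12(-1)^j+\tfrac14\tau_j,\qquad \theta_i=e_{j(i)}-w\tau_{j(i)}.$$
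Then $|\theta_i|\le1$. For all such $w$, even blocks have larger bias than odd blocks, and the bias increases with $j$ within each parity.

On a typical list, a document with feature $x$ lands in block $j_x$ or $j_x+1$, where $j_x=\lfloor(x-\lambda)/(2\lambda)\rfloor$. For both values of $j$ we have $|x-\tau_j|\le3\lambda$, and the logit before noise is
$$h_j=e_j+w(x-\tau_j).$$
These two logits lie in $[-2,2]$ and differ by at least $1-2\lambda\cdot\frac38\ge\frac14$.

Let $p=\varepsilon^{m+1}$. Given the features, draw the $u_i$ independently. With probability $1-p$ the noise is zero. Otherwise it has density $(1+\alpha)/2$ on $[-1,1]$, where $\alpha$ depends on $w$ and on the document's feature. Write $\mu_0$ for this law when $\alpha=0$. We require $\int\alpha=\int u\alpha=0$ and
$$\frac p2\int_{-1}^1\sigma(h_j+u)^l\alpha(u)\,du=\int\big[\sigma(e_j+u)^l-\sigma(h_j+u)^l\big]\,d\mu_0(u)\tag{2}$$
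for $j\in\{j_x,j_x+1\}$ and $1\le l\le m$. The right sides are at most $C|w|\lambda$ in absolute value.

The $2m+2$ functions $1$, $u$ and $\sigma(h_j+u)^l$ are linearly independent on $[-1,1]$. Indeed, any linear relation extends meromorphically to the complex plane. There, $\sigma(h_j+u)^l$ has a pole of order exactly $l$ at $u=-h_j+\pi\sqrt{-1}$, where the functions of the other block are regular.

By compactness, the inverse Gram matrix of these functions is uniformly bounded over logits in $[-2,2]$ at distance at least $1/4$. Solving for $\alpha$ in their span therefore gives $\|\alpha\|_\infty\le C|w|\lambda/p$, with $\alpha$ measurable in $x$. This norm is at most one for $w=\pm b$, where $b=\min\{1/8,cp/\lambda\}$. The noise law is then a probability distribution satisfying (A2).

A binomial probability is a polynomial of degree at most $m$ in the click probability. By (2), the law of each count on a typical list does not depend on $w$. The counts are independent given $x$, so Lemma 2 and (1) apply.

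For uniform logging, use the same biases and noise laws with $\lambda=1$. All positions then belong to block $0$, which is always $j_x$ or $j_x+1$. The laws agree on every list, and $b\ge c\varepsilon^{m+1}$. ∎

## 4 Limiting the Influence of the Logging Policy

For a model $h=(\theta,r)$, write $h_i=\theta_{k_i}+r(x_i)$. The list average
$$\bar h=\frac1K\sum_ih_i=\frac1K\sum_k\theta_k+\frac1K\sum_ir(x_i)$$
depends on $x$ alone, whatever the policy does. We first estimate this average and then recover the tower from it. Let $\kappa=\min_{|z|\le2B}\sigma'(z)$.

**Lemma 6 (A test between two logits).** *There are a constant $A$ and a function $\psi(h,h',\xi,N)$, defined for $h,h'\in[-2B,2B]$ and $|\xi|\le1$, such that $|\psi|\le C$ and $\psi(h',h,-\xi,N)=-\psi(h,h',\xi,N)$. Moreover, for every $u\in\mathbb R$ and $N\sim\mathrm{Bin}(m,\sigma(h'+u))$,*
$$\mathbb E\,\psi(h,h',\xi,N)\ge\xi(h'-h+2u)-A|u|^{m+1}.$$

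*Proof.* Let $P_h$ be the degree-$m$ Taylor polynomial of $\operatorname{logit}(p)-h$ at $p=\sigma(h)$. For some constant $A_0$,
$$|P_h(\sigma(h+z))-z|\le A_0|z|^{m+1}\qquad\text{for all }z\in\mathbb R.$$
For $|z|\le1$ this is Taylor's theorem. For $|z|>1$ it follows because $P_h$ is uniformly bounded on $[0,1]$. Replacing each monomial $p^l$ by $\binom Nl/\binom ml$ gives a bounded unbiased estimator $R_h(N)$ of $P_h(p)$. With $d=h'-h$,
$$\mathbb E\,\xi(R_h+R_{h'})\ge\xi(d+2u)-2^mA_0|d|^{m+1}-(2^m+1)A_0|u|^{m+1}.$$

To cancel the term in $|d|^{m+1}$, define
$$W=\operatorname{sign}(d)\,|d|^m\Big(\frac Nm-\frac{\sigma(h)+\sigma(h')}2\Big).$$
Then
$$\mathbb EW\ge\frac\kappa2|d|^{m+1}-\frac14|d|^m|u|\ge\frac\kappa4|d|^{m+1}-\frac{|u|^{m+1}}{4\kappa^m}.$$
The last step treats $|u|\le\kappa|d|$ and $|u|>\kappa|d|$ separately. The function $\psi=\xi(R_h+R_{h'})+2^{m+2}A_0W/\kappa$ has all the stated properties. ∎

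**Lemma 7 (From list averages to documents).** *Assume (A1). Let $f$ be bounded and let $M(x)=a+K^{-1}\sum_if(x_i)$, where $a\in\mathbb R$. For every $\zeta\ge0$ and every integer $1\le L\le K$,*
$$\mathbb E|f(x_1)-f(x_2)|\le4\sqrt{K/L}\,\Big(\zeta+24^L\,\mathbb E(|M|-\zeta)_+\Big).$$

*Proof.* Call the left side $D$. Draw a second list $x'$ independently of $x$ given $q$. Exchanging any $x_i$ with $x_i'$ preserves the joint law. Hence $M(x)-M(x')$ has the law of $K^{-1}\sum_i\xi_iY_i$. Here $Y_i=|f(x_i)-f(x_i')|$ has mean $D$, and the $\xi_i$ are independent uniform signs, independent of $Y$.

A sum $S$ of $l$ such signs has $\mathbb ES^2=l$ and $\mathbb ES^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $P(S\ge\sqrt{l/2})\ge1/24$. Split the signs into $L$ groups, each of size at least $K/(2L)$. It follows that the event $F=\{\sum_i\xi_i\ge\sqrt{KL}/2\}$ has probability at least $24^{-L}$. Therefore
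$$2\,\mathbb E(|M|-\zeta)_+\ge\mathbb E\Big[\Big(\frac1K\sum_i\xi_iY_i-2\zeta\Big)\mathbf 1_F\Big]\ge P(F)\Big(\frac D2\sqrt{L/K}-2\zeta\Big).$$
Rearranging proves the claim. ∎

**Theorem 8 (Matching upper bounds).** *Let $n\ge n_0$. There is an estimator, given $\varepsilon$ but neither the policy nor the noise law, with $\mathbb E\operatorname{Err}\le C\rho$ on every instance. Under uniform logging, a variant has $\mathbb E\operatorname{Err}\le C\varepsilon^{m+1}$.*

*Proof.* Put $\zeta=(2+2^{m+1}A)\varepsilon^{m+1}$. For $h,h'\in\mathcal H$, define
$$\omega_{h,h'}=(|\bar h'-\bar h|-\zeta)_+,\qquad T_{h,h'}=\frac{\omega_{h,h'}}K\sum_i\psi\big(h_i,h_i',\operatorname{sign}(\bar h'-\bar h),N_i\big).$$
These statistics are bounded by $C$ and antisymmetric in $(h,h')$. Let $\hat T_{h,h'}$ be their averages over the log. Choose $\hat h=(\hat\theta,\hat r)\in\mathcal H$ to minimize $\max_{h'}\hat T_{h,h'}$. By Hoeffding's maximal inequality, $Z=\max_{h,h'}|\hat T_{h,h'}-\mathbb ET_{h,h'}|$ satisfies $\mathbb EZ\le C\sqrt{H/n}$.

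Let $h^*$ be the true model and $h^\circ\in\mathcal H$ its approximation. The true logit is $h_i^\circ+u_i^\circ$, where $u_i^\circ=u_i+h_i^*-h_i^\circ$. By (A2),
$$|\mathbb E[u_i^\circ\mid x]|\le\varepsilon^{m+1},\qquad \mathbb E[|u_i^\circ|^{m+1}\mid x]\le(2\varepsilon)^{m+1}.$$
Apply Lemma 6 given $(q,x,u,k)$, and then take expectations given $x$. The weight and the sign in $T$ depend only on $x$, so
$$\mathbb E[T_{h,h^\circ}\mid x]\ge\omega_{h,h^\circ}\big(|\bar h^\circ-\bar h|-\zeta\big)=\omega_{h,h^\circ}^2.\tag{3}$$

By antisymmetry, $\max_{h'}\hat T_{h^\circ,h'}\le Z$. The choice of $\hat h$ then gives $\hat T_{\hat h,h^\circ}\le Z$. By (3), $\mathbb E_x\,\omega_{\hat h,h^\circ}^2\le2Z$, where $\mathbb E_x$ averages over a fresh list. Consequently $M=K^{-1}\sum_i(h_i^*-\hat h_i)$ satisfies
$$\mathbb E_x\big(|M|-\zeta-\varepsilon^{m+1}\big)_+\le\sqrt{2Z}.$$
Lemma 7, with $f=r-\hat r$, yields
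$$\mathbb E\operatorname{Err}(\hat r)\le C\sqrt{K/L}\,\Big(\varepsilon^{m+1}+24^L(H/n)^{1/4}\Big).$$
Take $L=\min\{K,\lceil(\ln n)/26\rceil\}$, so that $24^L\le24n^{1/8}$. Since $n\ge n_0$, we have $(H/n)^{1/4}\le\varepsilon^{m+1}n^{-1/8}$. Together with $\operatorname{Err}\le4B$, this proves the first claim.

Under uniform logging, (A2) also holds conditionally on $(x,k)$. Use instead
$$T_{h,h'}=\frac1K\sum_i\psi\big(h_i,h_i',\operatorname{sign}(h_i'-h_i),N_i\big).$$
Lemma 6 now gives $\mathbb ET_{h,h^\circ}\ge\mathbb E|h_1^\circ-h_1|-\zeta$. The same comparison shows that $\mathbb E_{x,k}|h_1^\circ-\hat h_1|\le2\zeta+2Z$. The pairs $(x_1,k_1)$ and $(x_2,k_1)$ have the same law, so the triangle inequality gives $\operatorname{Err}(\hat r)\le2\,\mathbb E_{x,k}|h_1^*-\hat h_1|$. Taking expectations proves the second claim. ∎

The proof explains the logarithm. *The estimator learns from lists whose average features are unusual, and $n$ queries supply lists about $\sqrt{\ln n}$ standard deviations from the mean.*

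## 5 An Example for Cross-Entropy Training

Standard training can fall well short of this rate. With one ranking per query, the count-based sample weights of [6] equal one on every logged impression, so the next example applies to them too.

**Proposition 9 (Cross-entropy can reverse the ranking).** *Let $\mathcal R=\{wx:|w|\le B\}$ on $[0,1]$. There is an instance whose policy sorts by a hidden score and on which the population cross-entropy minimizer reverses the true ranking. Its regret is at least $c\min\{1,\varepsilon\sqrt K\}$.*

*Proof.* Draw independent pairs $(S_i,x_i)$, with $S_i$ uniform on $[0,1]$ and $Kx_i\sim\mathrm{Bin}(K,S_i)$. Let $k_i$ be the rank of $S_i$ counted from the smallest. Set $\theta=0$ and
$$u_i=a\Big(S_i-\frac{Kx_i+1}{K+2}\Big).$$
Given $x_i$, the score $S_i$ is distributed as the $(Kx_i+1)$-th smallest of $K+1$ uniform variables. Hence $u_i$ has conditional mean zero, and DKW bounds its $(m+1)$-th absolute moment by $(Ca/\sqrt K)^{m+1}$. We may thus take $a=c\min\{1,\varepsilon\sqrt K\}\le\kappa/100$ and satisfy (A2).

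Drop the index $i$. Given a document's own $(x,k)$, its score has law $\mathrm{Beta}(Kx+k,\,2K+1-Kx-k)$, whose variance is at most $1/K$. Therefore
$$\mathbb E[u\mid x,k]=a\Big(\frac k{2K+1}-\frac1{K+2}\Big)-a\beta x,\qquad\beta=\frac K{K+2}-\frac K{2K+1}\ge\frac1{10}.$$
Let the true slope be $w=a\beta/2$. Then $h^\dagger=wx+\mathbb E[u\mid x,k]$ is an admissible model with slope $-w$. By Taylor's theorem, the click rate given $(x,k)$ is within $a^2/K$ of $\sigma(h^\dagger)$.

Cross-entropy is $\kappa$-strongly convex in the logit on $[-2B,2B]$. Comparing its minimizer $\hat h$ with $h^\dagger$ gives
$$\frac\kappa2\|\hat h-h^\dagger\|_2^2\le\frac{a^2}K\|\hat h-h^\dagger\|_2.$$
On the other hand,
$$\|\hat h-h^\dagger\|_2^2\ge(\hat w+w)^2\,\mathbb E\operatorname{Var}(x\mid S,k)=\frac{(\hat w+w)^2}{6K}.$$
Hence $|\hat w+w|\le4a^2/\kappa\le a/25<w$, so $\hat w<0<w$. The feature is uniform on $\{0,1/K,\dots,1\}$, and the regret is $w\,\mathbb E|x_1-x_2|\ge a/60$. ∎

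For example, take $m=1$ and $\varepsilon=K^{-1/2}$. Cross-entropy training can have constant regret with infinite data, while Theorem 8 achieves $O(K^{-1/2})$ with polynomially many queries.

## 6 Conclusion

Under (A1)–(A3) and for $n\ge n_0$, an arbitrary logging policy multiplies the minimax regret by a factor of order $\max\{1,\sqrt{K/\ln n}\}$, until the regret saturates. For logs with one ranking per query, this has three consequences: (i) feature overlap and clean residuals cannot certify that amplification is absent; (ii) no reweighting can match randomization in the worst case with subexponentially many queries when $\varepsilon$ is small; and (iii) estimators that use whole lists can avoid the first-order bias of cross-entropy training. Appendix B discusses the limits of these conclusions.

## A Imitating Relevance Shifts through Rotations

*Proof of Lemma 3.* For a single $u\sim\mathcal N(0,s^2)$, put $y=e^u-1$ and $I=\{u:0\le y\le s\}$. Let $\mathcal F$ be the space of bounded, mean-zero functions of $u$ that vanish outside $I$.

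With $a_{i,z}=1+e^{-h_{i,z}}\in[1+e^{-1},1+e^2]$, we have $\sigma(h_{i,z}+u)=(1+y)/(y+a_{i,z})$. Hence the space
$$V_{i,z}=\big\{P(y)/(y+a_{i,z})^m:\ \deg P\le m\big\}$$
contains the constants and the probability of each value of $N_i$ under rotation $z$.

**Step 1: Dual functions.** The density $\phi$ of $y/s$ is at least $e^{-1/2}/(2\sqrt{2\pi})$ on $[0,1]$. Let $Q_0,\dots,Q_{2m}$ be the polynomials of degree at most $2m$ with $\int_0^1Q_l(t)t^j\,dt=\mathbf 1\{j=l\}$ for $0\le j\le2m$. Define
$$b_l=s^{-l}\,\frac{Q_l(y/s)}{\phi(y/s)}\quad\text{on }I,$$
and $b_l=0$ elsewhere. Then
$$\mathbb E[b_ly^j]=\mathbf 1\{j=l\}\quad(0\le j,l\le2m),\qquad\|b_l\|_\infty\le Cs^{-l}.\tag{4}$$

**Step 2: Writing a shift as a reweighting.** Fix $i,z$ and write $a=a_{i,z}$. The functions $\varphi_l(u)=y^l/(y+a)^m$, $0\le l\le m$, span $V_{i,z}$. Their derivatives in $u$ are bounded on $\mathbb R$, and $|\varphi_l'(u)|\le C|u|^{l-1}$ for $l\ge1$. Taking $c_0\le1$ ensures $|\delta_i|\le s$, so
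$$\Delta_l=\mathbb E\varphi_l(u+\delta_i)-\mathbb E\varphi_l(u)$$
satisfies $|\Delta_l|\le C|\delta_i|s^{l-1}$ for $0\le l\le m$. Put $\alpha_{i,z}=(y+a)^m\sum_{l=0}^m\Delta_lb_l$. By (4),
$$\mathbb E[\varphi(u)(1+\alpha_{i,z}(u))]=\mathbb E\varphi(u+\delta_i)\quad(\varphi\in V_{i,z}),\qquad\|\alpha_{i,z}\|_\infty\le Cc_0s^m.\tag{5}$$
Taking $\varphi=1$ shows that $\alpha_{i,z}\in\mathcal F$.

**Step 3: Splitting a function into invisible parts.** For each $i$, we construct linear maps $U_{i,z}$ on $\mathcal F$ such that
$$\sum_zU_{i,z}f=f,\qquad\mathbb E[\varphi\,U_{i,z}f]=0\quad(\varphi\in V_{i,z}),\qquad\|U_{i,z}f\|_\infty\le Cs^{-m}\|f\|_\infty.\tag{6}$$
Let $f_l=\mathbb E[fy^l]$. Then $f_0=0$ and $|f_l|\le s^l\|f\|_\infty$. Define
$$\nu_j=f_{m+1-j}\,b_{m+1}\quad(1\le j\le m),\qquad\nu_0=f-\sum_{j=1}^my^j\nu_j.$$
By (4), each $\nu_j$ with $j\ge1$ is orthogonal to $1,y,\dots,y^m$. So is $\nu_0$: its mean is zero, and for $1\le l\le m$ only the term $j=m+1-l$ contributes, giving $\mathbb E[\nu_0y^l]=f_l-f_l=0$. All $\nu_j$ vanish outside $I$ and are bounded by $Cs^{-m}\|f\|_\infty$.

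The numbers $a_{i,0},\dots,a_{i,m}$ are bounded and differ pairwise by at least $g/e$. Inverting a Vandermonde matrix gives
$$y^j=\sum_{z=0}^m\gamma_{z,j}(y+a_{i,z})^m\quad(0\le j\le m),\qquad|\gamma_{z,j}|\le C.$$
Set
$$U_{i,z}f=(y+a_{i,z})^m\sum_{j=0}^m\gamma_{z,j}\nu_j\quad(z\le m),$$
and $U_{i,z}f=0$ for $z>m$. These functions sum to $\sum_jy^j\nu_j=f$ and obey the norm bound. The factor $(y+a_{i,z})^m$ cancels the denominator of any $\varphi\in V_{i,z}$, which gives the orthogonality in (6).

**Step 4: The rule.** For $u=(u_1,\dots,u_\ell)$, define
$$G_z(u)=\prod_i\big(1+\alpha_{i,z}(u_i)\big),$$
$$D_z(u)=G_z(u)-\sum_{z'}\sum_i(U_{i,z}\alpha_{i,z'})(u_i)\prod_{i'<i}\big(1+\alpha_{i',z'}(u_{i'})\big).$$
The first identity in (6), followed by telescoping the product, gives
$$\sum_zD_z=\sum_zG_z-\sum_{z'}(G_{z'}-1)=\ell.$$
By (5) and (6), $\|D_z-1\|_\infty\le Cc_0$, which is at most $1/2$ for small $c_0$. The rule chooses rotation $z$ with probability $D_z(u)/\ell$. All formulas are measurable in $(h,\delta)$.

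Fix $z$ and a vector of counts. Let $\varphi_i\in V_{i,z}$ be the probability of the $i$-th count as a function of $u_i$. The probability of this outcome is
$$\frac1\ell\,\mathbb E\Big[D_z\prod_i\varphi_i(u_i)\Big]=\frac1\ell\,\mathbb E\Big[G_z\prod_i\varphi_i(u_i)\Big]=\frac1\ell\prod_i\mathbb E\varphi_i(u_i+\delta_i).$$
For the first equality, integrate each correction term over its variable $u_i$ and use (6). The second equality is (5). The last expression is the probability of the same outcome in the second experiment. ∎

## B Practical Limits of the Bounds

The rates are worst-case, and the constants are not optimized. They do not predict the size of the effect on a particular dataset. The hard instances depend on $n$ and spread documents with similar features over positions of quite different visibility, as a grid layout does. We do not prove the minimax lower bound for policies that simply place higher scores in more visible positions, or for policies that explore uniformly at a fixed positive rate.

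The constants also depend on $B$, so the rates are not uniform in $K$ for the biases $\theta_k=-\ln k$ simulated in [6]. Assumption (A2) covers omitted variables but excludes general functional form mismatch. Displaying only the top of a larger candidate pool can violate (A1) and (A2). Finally, the estimator of Theorem 8 searches a cover of the model class, and we leave open whether the same rate can be attained efficiently.
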